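# A SHARP ANALYSIS OF UNSUPERVISED VARIATIONAL BAYESIAN RECONSTRUCTION FROM FEW GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a separable variational Bayesian algorithm for the problem $y=Hx+b$ which learns the noise variance together with the object. It is the exponentiated gradient iteration of Fraysse and Rodet, run with a Bernoulli–Student prior and a safeguarded noise update. We assume that $H$ is an $M\times N$ Gaussian matrix, that $N/M$ and $M/\ln N$ are large, and that the number of significant coefficients is a small fraction of $M$. For each such object, we bound the error and the learned variance from both sides by the largest solution of a scalar equation, taken at two arbitrarily close values of its parameter. Without noise, this gives the sharp exact recovery threshold of the algorithm. For Gaussian amplitudes it is asymptotically $0.214$ times the threshold of $\ell^1$ minimization. For objects with independent Student-t entries of infinite variance, and Gaussian noise which does not dominate the error, no estimator asymptotically outperforms the algorithm. The last two statements hold up to a factor which tends to one with a margin in the prior.

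**keywords:** variational Bayesian methodology, unsupervised reconstruction, compressed sensing, phase transition, heavy-tailed priors

## 1. Introduction

Large linear inverse problems are often treated by replacing the posterior distribution with a separable law. Fraysse and Rodet [12] made this approach practical through an exponentiated gradient iteration which moves all the factors at once. Their best reconstructions came from the unsupervised version, in which the variances are learned from the data. They observed an accurate noise estimate and no false detections, and suggested that weak coefficients are absorbed in the noise. Krzakala, Manoel, Tramel and Zdeborová [14] also found numerically that the separable approximation becomes an efficient compressed sensing method once the noise variance is learned.

These observations raise the question on which the method rests: how much does such an algorithm lose with respect to exact Bayesian inference? The convergence theorem of [12] concerns concave functionals, and the rates of [1, 15] require a log-concave posterior. Neither setting covers sparse priors in general. For these priors, [18] gives rates for the global optimum, [17] studies the stability of the updates, and [22] analyses stationary points of sparse Bayesian learning. When $M$ and $N$ are comparable, the separable approximation is known to need a correction [4].

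We answer the question for strongly undersampled Gaussian measurements, when the significant coefficients are few compared with $M$. The answer is governed by the equation

$$E=\|b\|^2+\sum_{i=1}^N x_i^2\,\mathbf 1\Big\{x_i^2\le \frac{2\lambda E}{M}\Big\},\qquad \lambda\approx\ln\frac NM. \tag{1.1}$$

Our first contribution, Theorem 2.1, shows that the learned variance, multiplied by $M$, descends geometrically to the largest solution of (1.1), up to arbitrarily small relative changes in $E$ and $\lambda$. The sum in (1.1) then describes the squared error. The learned variance thus accounts for the true noise and for the unresolved coefficients, as suggested in [12]. The result holds for each fixed object, all iterations and any step sizes in $(0,1]$. The algorithm is given neither the sparsity, nor the amplitudes, nor the noise level.

Our second contribution is a comparison with other estimators. We obtain the sharp noiseless recovery threshold of the algorithm, which improves on the Donoho–Tanner threshold [8] as soon as the amplitudes are spread out. For sparse objects with random positions and Gaussian noise, we prove that no estimator beats the smallest solution of (1.1), with the same tolerance. For Student-t objects of infinite variance, which is the model of [12], our upper and lower bounds meet provided that the noise does not dominate. In that case the separable algorithm is asymptotically as accurate as the exact posterior mean.

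The closest result is due to Takeuchi [21], who obtained a recursion of the form (1.1) for Bayesian approximate message passing (AMP). There the amplitude law and the noise are known, the sparsity is sublinear, and the number of iterations is fixed before the dimension grows. For fixed $M/N$ and priors with finite moments, AMP is analysed in [3] and the optimal error is computed in [2, 19]. Optimal errors for very sparse objects with discrete amplitudes appear in [16, 20], and the minimax error of $\ell^1$ methods on compressible objects in [7]. Thresholding at a level set by the residual goes back to [9], and the gain from unequal amplitudes to successive decoding [10, 13]. To our knowledge, no sharp recovery threshold was known for a separable variational algorithm with learned noise, and no algorithm was known to attain the optimal constant for Student-t objects of infinite variance.

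Section 2 presents the algorithm and the main result. Sections 3 and 4 treat sparse and Student-t objects. Section 5 concludes, and two technical proofs are given in the Appendix.

## 2. Unsupervised variational Bayesian algorithm

### 2.1. Preliminaries

We observe

$$y=Hx+b, \tag{2.1}$$

where $x\in\mathbb R^N$, $b\in\mathbb R^M$, and $H$ has independent $\mathcal N(0,1/M)$ entries. Its columns are $h_i$, and $d_i=\|h_i\|^2$. Norms without index are Euclidean. We fix $\nu>0$ and a margin $\eta\in(0,1]$, and set

$$L=\ln(N/M),\qquad \Lambda=(1+\eta)L,\qquad \omega_*=e^{-\Lambda}.$$

The algorithm is built on the following working model, which $x$ and $b$ need not follow. The noise is white Gaussian with variance $D$. The coefficients $X_i$ and their hidden precisions $Z_i$ form independent pairs with law

$$P_D(d\xi,dz)\propto\big[\delta_0(d\xi)+\omega_*\,\mathcal N(d\xi;0,D/z)\big]\,\Gamma(dz),$$

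where $\Gamma$ is the Gamma law with shape and rate $\nu/2$. A nonzero coefficient is thus Student-t with scale $\sqrt D$. For $q=\prod_i q_i(d\xi_i,dz_i)$, with expectation denoted by $\langle\cdot\rangle$, the negative free energy is

$$\mathcal F(q,D)=-\frac M2\ln(2\pi D)-\frac{\langle\|y-HX\|^2\rangle}{2D}-\sum_i\mathcal{KL}[q_i\|P_D].$$

The iterates belong to the family

$$q_i(d\xi,dz)\propto\big[\delta_0(d\xi)+\omega\,\mathcal N(d\xi;0,\Delta/z)\big]\,\Gamma(dz)\,e^{-d_i(\xi-r_i)^2/(2\Delta)}. \tag{2.2}$$

We call $(r,\Delta,\omega)$ the *state*, and write $m=\langle X\rangle$ and $p_i=q_i(X_i\ne0)$. The function $\mathcal F(q,\cdot)$ is maximal at

$$\widehat D=\frac{\|y-Hm\|^2+\sum_i d_i\operatorname{Var}_{q_i}X_i+\sum_i\langle Z_iX_i^2\rangle}{M+\sum_ip_i}. \tag{2.3}$$

Given $D$ and the other factors, the best $i$-th factor $q_i'$ has the form (2.2) with state $(r',D,\omega_*)$, where

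$$r_i'=m_i+h_i^T(y-Hm)/d_i. \tag{2.4}$$

The exponentiated gradient step of [12] is $q_i^+\propto q_i^{1-\alpha}(q_i')^\alpha$. It gives the state

$$\frac1{\Delta^+}=\frac{1-\alpha}{\Delta}+\frac\alpha D,\qquad \frac{r^+}{\Delta^+}=\frac{(1-\alpha)r}{\Delta}+\frac{\alpha r'}{D},\qquad \frac{\omega^+}{\sqrt{\Delta^+}}=\Big(\frac{\omega}{\sqrt\Delta}\Big)^{1-\alpha}\Big(\frac{\omega_*}{\sqrt D}\Big)^{\alpha}. \tag{2.5}$$

**Algorithm 1** (Unsupervised exponentiated gradient algorithm)

1. Initialize $r_i=h_i^Ty/d_i$, $\Delta=\|y\|^2/M$, $\omega=\omega_*$.
2. For $t=0,1,\dots$:
   - compute $\widehat D$ by (2.3) and set $D=\max(\widehat D,\Delta/2)$;
   - compute $r'$ by (2.4);
   - choose any step $\alpha_t\in(0,1]$ and update the state by (2.5).

Once the step is chosen, an iteration costs one product by $H$, one by $H^T$, and $O(N)$ one-dimensional integrals.

REMARK 1. Algorithm 1 is a variant of the unsupervised algorithm of [12]. The prior has an atom at zero and its scale is tied to the noise. Each $X_i$ stays in the same factor as $Z_i$. The noise variance is a point estimate and may at most be halved in one iteration. Our results concern this variant.

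### 2.2. Statement of the main result

Define

$$\Psi(\theta)=\|b\|^2+\sum_ix_i^2\,\mathbf 1\{|x_i|\le\theta\},\qquad G_\lambda(E)=\Psi\big(\sqrt{2\lambda E/M}\big).$$

Equation (1.1) reads $E=G_\lambda(E)$. As $G_\lambda$ is bounded and nondecreasing on $[0,\infty)$, it has a largest and a smallest fixed point,

$$\mathcal E(\lambda)=\sup\{E:E\le G_\lambda(E)\},\qquad \mathcal E^{\min}(\lambda)=\inf\{E:G_\lambda(E)\le E\}. \tag{2.6}$$

Given $\varepsilon\in(0,1/2]$, put $\mathcal E_\pm=\mathcal E((1\pm\varepsilon)\Lambda)$. The set of *significant* coefficients is

$$S=\Big\{i:\ x_i^2>\frac{\eta^2L\,\mathcal E_-}{100\,M}\Big\}.$$

It is always contained in the support of $x$.

HYPOTHESIS 1. *For a constant $c>0$, we have $M\le cN$, $\ln N\le cM$ and $|S|\le cM$.*

The ratio $N/M$ may thus be a large constant, or grow almost exponentially with $M$.

THEOREM 2.1. *There is $c=c(\nu,\eta,\varepsilon)>0$ with the following property. Let $x$ and $b$ be fixed, not both zero, and assume Hypothesis 1. With probability at least $1-e^{-cM}$, simultaneously for all choices of steps and all $t\ge0$, Algorithm 1 satisfies*

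$$(1-\varepsilon/2)\,\mathcal E_-\le M\Delta_t\le U_t, \tag{2.7}$$

$$\mathcal E_--\varepsilon U_t\le\|b\|^2+\|m^t-x\|^2\le\|b\|^2+\langle\|X-x\|^2\rangle_{q^t}\le U_t, \tag{2.8}$$

$$\sum_{i\notin S}p_i^t\le\varepsilon M/L, \tag{2.9}$$

*where*

$$U_t=\max\Big\{(1+\varepsilon)\,\mathcal E_+,\ \|y\|^2\prod_{j<t}(1+\varepsilon\alpha_j/5)^{-1}\Big\}.$$

Inequality (2.9) bounds the mean number of false detections. For an object with $k$ nonzero entries and $M$ of order $kL$, it is a small fraction of $k$.

### 2.3. Proof of Theorem 2.1

The proof exhibits a convex set which contains $(r-x)/\sqrt\Delta$ at every iteration. It therefore needs no independence between the iterates and $H$.

Put $\mu=\eta/20$ and $\tau=\varepsilon/4$. Constants $C$, and those in $O(\cdot)$, depend only on $\nu,\eta,\varepsilon$. We choose $\delta>0$ small in terms of these three numbers, and then $c$ small in terms of $\delta$. In particular $L$ is as large as needed and $|S|\le\delta^2M$.

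Let $B_2$ be the Euclidean unit ball of $\mathbb R^N$, and define

$$B_\infty=\{a:\ a_S=0,\ \|a\|_\infty\le1\},\qquad \mathcal A=\Big\{a\in\sqrt{2L}\,B_\infty:\ \sum_ie^{a_i^2/2}\le NL\Big\}.$$

The set $\mathcal A$ is convex, and is stable when the absolute values of coordinates are decreased. Let $V$ be the space spanned by $x$ and by the vectors supported in $S$. For $w$ vanishing on $S$, put

$$\|w\|_\sharp=\|w\|+\delta^{-1}\sqrt{L/M}\,\|w\|_1 .$$

The next lemma, proved in Appendix 6.1, contains all that we use about $H$.

LEMMA 2.2. *There is an absolute constant $K$ such that, with probability at least $1-e^{-cM}$:*

*(i) $|d_i-1|\le\delta$ for every $i$.*

*(ii) For every $v\in V$, with $\rho^2=\|v\|^2+\|b\|^2$,*

$$\big|\|Hv+b\|-\rho\big|\le K\delta\rho,\qquad H^T(Hv+b)-v\in\rho\Big[\frac{1+K\delta}{\sqrt M}\mathcal A+K\delta B_2\Big].$$

*(iii) For every $w$ vanishing on $S$,*

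$$\|Hw\|\le2\|w\|_\sharp,\qquad (H^TH-I)w\in K\|w\|_\sharp\big[\sqrt{L/M}\,B_\infty+\delta B_2\big].$$

We work on this event from now on. We first describe a single factor.

LEMMA 2.3. *Consider a factor (2.2) with $\Delta=1$ and $d\in[1/2,2]$, the index being omitted. Then*

$$p\le\omega e^{dr^2/2},\qquad 1-p\le C(1+|r|)^{\nu+1}\omega^{-1}e^{-dr^2/2},$$

$$\langle(X-r)^2\mid X\ne0\rangle\le C,\qquad |\langle X\rangle|\le Cp|r|,\qquad \langle ZX^2\rangle\le(\nu+1)p.$$

*Proof.* Let $g$ be the Student-t density with $\nu$ degrees of freedom. Then $p/(1-p)=\omega e^{dr^2/2}I(r)$, where $I(r)=\int g(\xi)e^{-d(\xi-r)^2/2}d\xi\le1$. As $\ln g$ is Lipschitz, $g(\xi)/g(r)$ lies between $e^{-C|\xi-r|}$ and $e^{C|\xi-r|}$. This gives $I(r)\ge g(r)/C$ and the first three bounds.

The function $r\mapsto\langle X\mid X\neq0\rangle$ is odd, with derivative $d\operatorname{Var}(X\mid X\ne0)\le C$. This gives the fourth bound. Finally, $\langle Z\mid X\rangle=(\nu+1)/(\nu+X^2)$ when $X\ne0$. □

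Define the convex set

$$\mathcal K=\mathcal A+\mu\sqrt{2L}\,B_\infty+(2K+3)\delta\sqrt M\,B_2 .$$

We call a state *regular* if

$$r-x\in\sqrt\Delta\,\mathcal K,\qquad \omega_*/L\le\omega\le\omega_*,\qquad M\Delta\ge(1-\varepsilon/2)\mathcal E_- . \tag{2.10}$$

For a given state, write

$$R^2=M\Delta,\quad \theta^2=2\Lambda\Delta,\quad \rho_0^2=\|b\|^2+\|m-x\|^2,\quad \rho_1^2=\|b\|^2+\langle\|X-x\|^2\rangle .$$

Let $w$ be equal to $m$ outside $S$ and to zero on $S$. Then $x-m=v-w$ with $v\in V$.

LEMMA 2.4. *A regular state satisfies*

$$\sum_{i\notin S}p_i=O(\delta^2M/L),\qquad \sum_{i\notin S}\langle X_i^2\rangle=O(\delta^2R^2),\qquad \|w\|_\sharp=O(\delta R), \tag{2.11}$$

$$\sqrt{\Psi((1-\tau)\theta)}-O(\delta R)\le\rho_0\le\rho_1\le\sqrt{\Psi((1+\tau)\theta)}+O(\delta R), \tag{2.12}$$

$$\sqrt{M\widehat D}=(1+O(\delta))\rho_1+O(\delta R). \tag{2.13}$$

*Proof.* Rescale so that $\Delta=1$. Write $r-x=a+a'+u$ according to the three terms of $\mathcal K$, so that $\|u\|^2=O(\delta^2M)$.

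*Coefficients outside $S$.* By the last condition in (2.10), they satisfy $|x_i|\le2\mu\sqrt{2L}$. The indices with $|u_i|>\mu\sqrt{2L}$ number $O(\delta^2M/L)$, and for them $1+|r_i|=O(|u_i|)$. For the other indices, $|r_i|\le|a_i|+4\mu\sqrt{2L}$. Hence $r_i^2=O(L)$ and

$$d_ir_i^2/2\le a_i^2/2+(8\mu+16\mu^2+O(\delta))L\le a_i^2/2+\eta L/2 .$$

By Lemma 2.3, the sum of $p_i$ over these indices is at most $e^{-\Lambda+\eta L/2}NL=MLe^{-\eta L/2}$. Since $\langle X_i^2\rangle\le Cp_i(1+r_i^2)$ and $L$ is large, the first two bounds of (2.11) follow. The third follows from $|m_i|\le(p_i\langle X_i^2\rangle)^{1/2}$ and the Cauchy–Schwarz inequality.

*Coefficients in $S$.* Here $r_i=x_i+u_i$. We claim that

$$x_i^2\mathbf 1\{|x_i|\le(1-\tau)\theta\}-C(1+u_i^2)\le(m_i-x_i)^2, \tag{2.14}$$

$$\langle(X_i-x_i)^2\rangle\le x_i^2\mathbf 1\{|x_i|\le(1+\tau)\theta\}+C(1+u_i^2). \tag{2.15}$$

For (2.14), assume $|x_i|\le(1-\tau)\theta$. If $|u_i|\ge\tau\theta/2$, then $x_i^2\le Cu_i^2$. Otherwise $|r_i|\le(1-\tau/2)\theta$, so $p_i\le e^{-\tau\Lambda/2}$ and $2|x_im_i|\le C\theta^2e^{-\tau\Lambda/2}\le1$.

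For (2.15), Lemma 2.3 gives $\langle(X_i-x_i)^2\rangle\le(1-p_i)x_i^2+C(1+u_i^2)$. Assume $|x_i|>(1+\tau)\theta$. If $|u_i|\ge\tau|x_i|/4$, then $x_i^2\le Cu_i^2$. Otherwise $|r_i|\ge(1+\tau/2)\theta$ and $|x_i|\le2|r_i|$, whence

$$(1-p_i)x_i^2\le C(1+|r_i|)^{\nu+3}L\,e^{\Lambda-d_ir_i^2/2}\le1 .$$

This proves the claim. The error terms sum to $O(|S|+\|u\|^2)=O(\delta^2M)$. Outside $S$ we have $|x_i|\le(1-\tau)\theta$, so (2.11) and the triangle inequality give (2.12).

*Noise estimate.* We have $y-Hm=Hv+b-Hw$. Lemma 2.2 and (2.11) give $\|y-Hm\|=(1+O(\delta))\rho_0+O(\delta R)$. Moreover $\rho_1^2=\rho_0^2+\sum_i\operatorname{Var}X_i$, and both $\sum_ip_i$ and $\sum_i\langle Z_iX_i^2\rangle$ are $O(\delta^2M)$. Substitution in (2.3) gives (2.13). □

LEMMA 2.5. *Every state of Algorithm 1 is regular, and $1/2\le D/\Delta\le L$ at every iteration.*

*Proof.* Assume that the current state is regular, and put $R'=\sqrt{MD}$. The safeguard gives $R\le\sqrt2R'$. Hence (2.13) and (2.11) imply

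$$\rho_1\le(1+O(\delta))R',\qquad (\|v\|^2+\|b\|^2)^{1/2}\le(1+O(\delta))R',\qquad \|w\|_\sharp=O(\delta R'). \tag{2.16}$$

This is where learning the noise is essential: the new variance dominates the current error.

*First condition.* With $W=\operatorname{Diag}(1/d_i)$, Equation (2.4) reads

$$r'-x=W\big[H^T(Hv+b)-v\big]-W(H^TH-I)w+(W-I)(x-m).$$

By Lemma 2.2 and (2.16), the three terms divided by $\sqrt D$ belong respectively to

$$\mathcal A+O(\delta)\sqrt L\,B_\infty+2K\delta\sqrt M B_2,\qquad O(\delta)\sqrt L\,B_\infty+O(\delta^2)\sqrt MB_2,\qquad 2\delta\sqrt MB_2 .$$

Thus $r'-x\in\sqrt D\,\mathcal K$ for $\delta$ small. Now $r^+=\gamma_1r+\gamma_2r'$, where $\gamma_1=(1-\alpha)\Delta^+/\Delta$ and $\gamma_2=\alpha\Delta^+/D$ sum to one. Since

$$(\gamma_1\sqrt\Delta+\gamma_2\sqrt D)^2\le\gamma_1\Delta+\gamma_2D=\Delta^+$$

and $\mathcal K$ is convex and contains $0$, we obtain $r^+-x\in\sqrt{\Delta^+}\mathcal K$.

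*Second condition.* The coefficients outside $S$ are all counted in $\mathcal E_-$. Hence $\Psi((1+\tau)\theta)\le\mathcal E_-+4|S|\theta^2$. By (2.12) and (2.13), $\widehat D/\Delta=O(1+\delta^2L)$, so $\zeta=D/\Delta$ lies in $[1/2,L]$. By (2.5),

$$\ln\frac{\omega_*}{\omega^+}=(1-\alpha)\ln\frac{\omega_*}{\omega}+\frac12\big[\ln(1-\alpha+\alpha/\zeta)+\alpha\ln\zeta\big].$$

The bracket lies between $0$ and $\alpha(1+\ln L)$. Thus $0\le\ln(\omega_*/\omega^+)\le\ln L$.

*Third condition.* As $(1-\tau)^2(1-\varepsilon/2)\ge1-\varepsilon$, we have

$$(1-\tau)^2\theta^2\ge2(1-\varepsilon)\Lambda\mathcal E_-/M,\qquad\text{hence}\qquad \Psi((1-\tau)\theta)\ge\mathcal E_- . \tag{2.17}$$

Then (2.12) and (2.16) give $MD\ge(1-O(\delta))\mathcal E_-\ge(1-\varepsilon/2)\mathcal E_-$. The same bound holds for $M\Delta^+$, since $\Delta^+$ lies between $\Delta$ and $D$.

*Initial state.* Lemma 2.2(ii) with $v=x$ gives $\|y\|^2=(1+O(\delta))(\|x\|^2+\|b\|^2)$, which yields the third condition. The first one follows from the computation above with $m=w=0$ and $R'=\|y\|$. The second one is immediate. □

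We can now conclude. Regularity gives the lower bound in (2.7), and (2.11) gives (2.9). The lower bound in (2.8) will follow from (2.12), (2.17) and $\mathcal E_-\le2R^2$ once we know that $R^2\le U_t$.

Put $E=\max\{\mathcal E_+,(1-\varepsilon/4)R^2\}$. Since $(1+\tau)^2\le(1+\varepsilon)(1-\varepsilon/4)$ and $E\ge\mathcal E_+$, Equation (2.6) gives

$$\Psi((1+\tau)\theta)\le G_{(1+\varepsilon)\Lambda}(E)\le E .$$

As $R^2\le2E$, Lemma 2.4 yields

$$\max\{\rho_1^2,MD\}\le(1+O(\delta))E\le\max\{(1+\varepsilon/2)\mathcal E_+,\ (1-\varepsilon/5)R^2\}. \tag{2.18}$$

If $R^2\le(1+\varepsilon)\mathcal E_+$, then also $M\Delta^+\le(1+\varepsilon)\mathcal E_+$. Otherwise $D\le(1-\varepsilon/5)\Delta$, and so $\Delta^+\le\Delta/(1+\varepsilon\alpha/5)$. By induction $M\Delta_t\le U_t$, and (2.18) gives $\rho_1^2\le U_t$. This proves Theorem 2.1. □

## 3. Application to sparse objects

### 3.1. Exact recovery

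For $x\neq0$ with $k$ nonzero entries, define the effective sparsity

$$\kappa(x)=\max_{i:\,x_i\ne0}\ \frac1{x_i^2}\sum_jx_j^2\,\mathbf 1\{|x_j|\le|x_i|\}.$$

We have $\kappa(x)\le k$, with equality only when all nonzero amplitudes have the same modulus.

THEOREM 3.1. *Let $c$ be as in Theorem 2.1. Assume $b=0$, $M\le cN$, $\ln N\le cM$, $1\le k\le cM$ and $\inf_t\alpha_t>0$. With probability at least $1-e^{-cM}$:*

*(i) if $M>2(1+\varepsilon)\Lambda\kappa(x)$, then $m^t\to x$ and $\Delta_t\to0$ geometrically;*

*(ii) if $M\le2(1-\varepsilon)\Lambda\kappa(x)$, then $\inf_t\Delta_t>0$ and $m^t$ does not converge to $x$.*

*Proof.* We first check that $\mathcal E(\lambda)>0$ if and only if $M\le2\lambda\kappa(x)$. Since $\Psi(\theta)\le\kappa(x)\theta^2$, a positive fixed point forces this inequality. Conversely, if it holds and $i$ attains the maximum defining $\kappa(x)$, then $E=\kappa(x)x_i^2$ satisfies $E\le G_\lambda(E)$.

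In case (i) we have $\mathcal E_+=0$, and Theorem 2.1 concludes.

In case (ii) we have $\mathcal E_->0$, so $\Delta_t$ is bounded below. Suppose that $m^t\to x$. Then $r'\to x$ by (2.4). The weight $\alpha\Delta^+/D$ of $r'$ in $r^+$ is bounded below by Lemma 2.5, so $r^t\to x$. By (2.17), some $x_i\ne0$ satisfies $|x_i|\le(1-\tau)\theta_t$ for all $t$. For large $t$, Lemma 2.3 then gives $|m_i^t|\le Ce^{-\tau\Lambda/2}|r_i^t|\le|r_i^t|/2$, a contradiction. □

Suppose for instance that the nonzero amplitudes are independent copies of a standard Gaussian variable $g$. By the uniform law of large numbers,

$$\frac{\kappa(x)}k\longrightarrow\sup_{u>0}\frac{\mathbb E[g^2\mathbf 1\{|g|\le u\}]}{u^2}\approx0.214 .$$

When $k\to\infty$ and $k/N\to0$, the transition is thus at about $0.214\,(1+\eta)\cdot2k\ln(N/k)$ measurements. The transition of $\ell^1$ minimization is asymptotic to $2k\ln(N/k)$, whatever the amplitudes [8].

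### 3.2. A lower bound for all estimators

The next lemma shows that coefficients below the threshold cannot be located. It is proved in Appendix 6.2.

LEMMA 3.2. *Let $|a_1|\ge\dots\ge|a_n|>0$, and let $n$ disjoint sets of $J$ indices be given. The vector $x$ carries $a_j$ at a uniform position in the $j$-th set, independently over $j$, and vanishes elsewhere. Let $b\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, the variables $x,b,H$ being independent. Put $\Psi_j=M\sigma^2+\sum_{l>j}a_l^2$, and assume that an integer $M'>M$ satisfies*

$$\frac{M'}2\ln\frac{\Psi_0}{\Psi_j}\le j\ln J,\qquad j=1,\dots,n. \tag{3.1}$$

*Then every estimator $\hat x(y,H)$, possibly randomized, satisfies for every $\gamma>0$*

$$\mathbb P\big(\|\hat x-x\|^2\le\|a\|^2-\gamma\Psi_0\big)\le\Big(\frac{2(n+\sqrt{nM'})}{\gamma(M'-M)}\Big)^{1/2}.$$

Note that $\ln(\Psi_{j-1}/\Psi_j)\le a_j^2/\Psi_j$. If $J\ge N/M$, condition (3.1) therefore holds for all $j\le j_0$ as soon as

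$$M'a_j^2\le2L\Psi_j\qquad\text{for all }j\le j_0. \tag{3.2}$$

THEOREM 3.3. *For $\varepsilon\in(0,1/2]$ there is $c>0$ with the following property. Let $M\le cN$, and let $x$ be a uniformly random permutation of a vector with $k$ nonzero entries, $1\le k\le cM$. Let $b\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, the variables $x,b,H$ being independent. Define $\mathcal E^{\min}$ with $M\sigma^2$ in place of $\|b\|^2$. Then every estimator, even one which knows $\sigma$ and the amplitudes, satisfies with probability at least $1-\varepsilon$*

$$M\sigma^2+\|\hat x-x\|^2\ge(1-\varepsilon)\,\mathcal E^{\min}((1-\varepsilon)L).$$

*Proof.* Put $\lambda=(1-\varepsilon)L$ and $E=\mathcal E^{\min}(\lambda)$. Let $a_1,\dots,a_n$ be the nonzero entries with $a_j^2\le2\lambda E/M$, by decreasing modulus. Then $\Psi_0=E$, and the case $n=0$ is trivial.

Reveal the positions of the larger entries. Among the remaining indices, reveal $n$ disjoint sets of size $J=\lceil N/M\rceil$, drawn uniformly subject to the $j$-th set containing the position of $a_j$. There is room for them when $c$ is small. Conditionally on this information, we are in the setting of Lemma 3.2.

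If $a_j^2>2\lambda\Psi_j/M$ for some $j\geq 1$, then $G_\lambda(\Psi_j)\le\Psi_j<E$, which contradicts (2.6). Hence (3.2) holds with $j_0=n$ and $M'=\lfloor(1+\varepsilon)M\rfloor$. Lemma 3.2 with $\gamma=\varepsilon$ concludes, as $n\le cM$. □

Theorems 2.1 and 3.3 involve the two extreme solutions of the same equation. They match when that equation has a single solution which is stable under small changes of $\lambda$.

## 4. Application to Student-t objects

### 4.1. Statement of the problem

Let the $x_i$ be independent Student-t variables with $\beta\in(0,2)$ degrees of freedom and density $f$. By scale equivariance we take the scale equal to one. Let $A$ be the constant such that $\mathbb P(|x_1|>u)\sim Au^{-\beta}$. Let $b\sim\mathcal N(0,\sigma^2I)$, where $\sigma\ge0$ may depend on $N$, and assume that $x,b,H$ are independent.

Define $\theta_N>0$ and $e_N$ by

$$\frac{M\theta_N^2}{2L}=M\sigma^2+e_N,\qquad e_N=\frac{\beta A}{2-\beta}\,N\theta_N^{2-\beta}. \tag{4.1}$$

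The solution is unique. Without noise,

$$e_N=\Big(\frac{\beta AN}{2-\beta}\Big)^{2/\beta}\Big(\frac{2\ln(N/M)}M\Big)^{2/\beta-1}.$$

THEOREM 4.1. *Assume that $M/N\to0$, $\ln N=o(M)$ and $M\sigma^2=O(e_N)$. Let $\varepsilon_0>0$.*

*(i) Fix $\nu>0$, and let the steps be bounded below by a positive constant. For every sufficiently small fixed $\eta>0$ there is $C$ such that, with probability tending to one,*

$$\|m^t-x\|^2\le(1+\varepsilon_0)e_N\qquad\text{for all }t\ge C\ln N .$$

*(ii) Every sequence of estimators $\hat x(y,H)$, even knowing $\beta$ and $\sigma$, satisfies $\|\hat x-x\|^2\ge(1-\varepsilon_0)e_N$ with probability tending to one.*

In this regime, $O(\ln N)$ products by $H$ and $H^T$ thus suffice to come within a factor arbitrarily close to one of the best possible error. The parameter $\nu$ of the working prior need not equal $\beta$.

### 4.2. Proof of Theorem 4.1

Write $\theta=\theta_N$, $E_N=M\sigma^2+e_N$ and $k=AN\theta^{-\beta}$. By (4.1) and the assumption on $\sigma$,

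$$k\asymp M/L\to\infty,\qquad \theta^\beta\asymp NL/M,\qquad E_N\asymp e_N\asymp k\theta^2 .$$

*Proof of (i).* We have $\mathbb E[x_1^2\mathbf 1\{|x_1|\le u\}]\sim\frac{\beta A}{2-\beta}u^{2-\beta}$ as $u\to\infty$. Put $s_N=M\sigma^2/E_N$. As $k\to\infty$, Chebyshev's inequality gives

$$\Psi(u\theta)/E_N=s_N+(1-s_N)u^{2-\beta}+o_{\mathbb P}(1).$$

By monotonicity this is uniform for $u$ in compact subsets of $(0,\infty)$. Markov's inequality on dyadic intervals also gives, for $u_0\ge1$,

$$\mathbb P\big(\exists u\ge u_0:\ \Psi(u\theta)\ge u^2E_N/4\big)=O(u_0^{-\beta}).$$

Fix $l\in[1/2,4]$. With $\lambda=lL$ and $E=u^2E_N/l$, Equation (1.1) becomes $\Psi(u\theta)/E_N=u^2/l$. The function $s_Nu^{-2}+(1-s_N)u^{-\beta}$ is decreasing, with logarithmic slope at most $-\beta$. It equals $1/l$ at a single point $u_l$, and $|\ln u_l|\le|\ln l|/\beta$. By (2.6),

$$\mathcal E(lL)/E_N=u_l^2/l+o_{\mathbb P}(1).$$

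Thus $\mathcal E_\pm/E_N$ are as close to one as we wish when $\varepsilon$ and $\eta$ are small. For fixed $\varepsilon$ and $\eta$, it follows that $|S|=O_{\mathbb P}(k)=o_{\mathbb P}(M)$. So Theorem 2.1 applies conditionally on $(x,b)$.

With probability tending to one, $\|y\|^2/E_N$ is bounded by a power of $N$. Hence $U_t=(1+\varepsilon)\mathcal E_+$ for $t\ge C\ln N$. Since $\|b\|^2=M\sigma^2(1+o_{\mathbb P}(1))$ and $E_N=O(e_N)$, inequality (2.8) proves (i).

*Proof of (ii).* We extract from $x$ a sparse part lying below the threshold, and a Gaussian part which acts as noise even when $\sigma=0$. Statements on random quantities below hold with probability tending to one.

Fix $u\in(0,1)$ and $\gamma\in(0,1)$ with $(1-\gamma)u^{-\beta}>1+\gamma$. Put

$$M'=\lfloor(1+\gamma)M\rfloor,\qquad \ell=L^{-1/(2\beta)},\qquad w=(N/(ML))^{2/\beta}.$$

Let $\varphi_w$ be the $\mathcal N(0,w)$ density, $f_0$ the uniform density on $[-1,1]$, and $f_1$ the restriction of $f$ to $\{\ell\theta<|\cdot|\le u\theta\}$. For a constant $c_0>0$ and large $N$,

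$$f\ge c_0w^{-\beta/2}\varphi_w+f_0*\big(c_0\delta_0+(1-\gamma)f_1\big). \tag{4.2}$$

Indeed, $f_0$ and $w^{-\beta/2}\varphi_w$ are bounded by a constant times $f$, as $w\ge1$. Moreover $f_0*f_1\le(1+o(1))f$, as $\ell\theta\to\infty$.

By (4.2), each coordinate can be given one of three types. A coordinate of type 1 is $\mathcal N(0,w)$. A coordinate of type 2 is the sum of a uniform variable and an independent variable $\xi_i$ with law proportional to $c_0\delta_0+(1-\gamma)f_1$. Type 3 is the remainder.

Reveal the types, the values of type 3, the uniform variables, and the list $a_1,\dots,a_n$ of nonzero $\xi_i$ by decreasing modulus. We have

$$n\asymp k\ell^{-\beta}\asymp M/\sqrt L,\qquad \|a\|^2=\big((1-\gamma)u^{2-\beta}+o(1)\big)e_N .$$

There are at least $c_0N/2$ indices of type 2. As in Theorem 3.3, we can therefore reveal disjoint sets of $J=\lceil N/M\rceil$ such indices around the positions of the $a_j$.

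There are about $c_0ML$ indices of type 1. Given their columns, their contribution to $y$ is Gaussian. By (6.1) below, its covariance is at least $(c_0Lw/3)I$. After subtracting the known terms, the data can thus be simulated by adding independent noise to an observation of $H\xi$ in white noise of variance

$$\sigma_1^2=\sigma^2+c_0Lw/3 .$$

It remains to apply Lemma 3.2 to $\xi$ with $\sigma_1$ in place of $\sigma$. As $\theta^2/w\asymp L^{4/\beta}$, we have $\Psi_0\le(1+o(1))E_N$ and $\ln(\Psi_0/\Psi_n)=O(\ln L)$. We check (3.1), writing $|a_j|=v\theta$ and fixing a small $v_0>0$.

- If $v_0\le v\le u$, the law of large numbers gives, uniformly in $v$,
$$\Psi_j\ge\big((1-\gamma)v^{2-\beta}-o(1)\big)E_N\ge(1+\gamma)v^2E_N\ge M'a_j^2/(2L).$$
- If $4\ell\le v<v_0$, the interval $(v\theta/4,v\theta)$ contains an interval $(2^{-p-1}\theta,2^{-p}\theta]$. By Chernoff's bound, simultaneously for all these intervals, it contains at least $c_1kv^{-\beta}$ of the $|a_l|$, where $c_1>0$ does not depend on $v_0$. Thus $\Psi_j\ge c_1kv^{-\beta}a_j^2/16\ge M'a_j^2/(2L)$ for $v_0$ small.
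- If $v<4\ell$, then $j$ is at least of order $M/\sqrt L$. So $jL$ exceeds $\frac{M'}2\ln(\Psi_0/\Psi_n)=O(M\ln L)$.

The first two cases give (3.1) through (3.2), and the third gives it directly. As $n=o(M)$, Lemma 3.2 shows that every estimator satisfies

$$\|\hat x-x\|^2\ge(1-\gamma)u^{2-\beta}e_N-\gamma E_N-o(e_N).$$

Taking $u$ close to one and then $\gamma$ small proves (ii). □

## 5. Conclusion

For strongly undersampled Gaussian measurements and objects with few significant coefficients, the unsupervised separable algorithm is described by one scalar equation. The learned variance follows the energy which is still unexplained, and so keeps the detection threshold just above the interference between coefficients. This gives a sharp recovery threshold and, for Student-t objects under the assumptions of Theorem 4.1, the optimal error.

The results have three limits. The constant $c$ is very small, so the statements are asymptotic in $N/M$. They do not cover the tomographic and chirp operators of [12]. Finally, when (1.1) has several solutions, our upper and lower bounds differ, and we do not claim that the algorithm is then optimal.

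## 6. Appendix

### 6.1. Proof of Lemma 2.2

Constants in this section are absolute. We use two standard facts [6]. A 1-Lipschitz function of a standard Gaussian vector exceeds its median by $t$ with probability at most $e^{-t^2/2}$. For $n\le n'$, the singular values of an $n'\times n$ standard Gaussian matrix all lie in

$$\big[\sqrt{n'}-\sqrt n-t,\ \sqrt{n'}+\sqrt n+t\big] \tag{6.1}$$

with probability at least $1-2e^{-t^2/2}$.

*Point (i).* By the chi-square tail bound, it fails with probability at most $2Ne^{-\delta^2M/8}$.

*Point (ii).* Let $g$ be standard Gaussian in $\mathbb R^N$. Let $a$ vanish on $S$, and equal $g$ clipped to $[-\sqrt{2L},\sqrt{2L}]$ elsewhere. For $c$ small,

$$\mathbb Ee^{a_i^2/2}\le2\sqrt L+1\le L/4,\qquad \mathbb E\|g-a\|^2\le|S|+Ne^{-L}/L\le\delta^2M/16 .$$

By Markov's inequality, $\operatorname{dist}(g,\mathcal A)\le\delta\sqrt M/2$ with probability at least $1/2$. Hence

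$$\mathbb P\big(\operatorname{dist}(g,\mathcal A)>\delta\sqrt M\big)\le e^{-\delta^2M/8}. \tag{6.2}$$

Write $b=\|b\|b_0$ with $\|b_0\|=1$. On $V\times\mathbb R$, consider the linear maps

$$P(v,v_0)=Hv+v_0b_0,\qquad T(v,v_0)=H^TP(v,v_0)-v .$$

Fix a unit vector $(v,v_0)$ and write $v=\|v\|e$ with $\|e\|=1$. The vector $P$ depends on $H$ only through $He$, which is independent of $H(I-ee^T)$. We may therefore write

$$T=\frac{\|P\|}{\sqrt M}\,g+\Big[(He)^TP-\|v\|-\frac{\|P\|}{\sqrt M}\,e^Tg\Big]e,$$

with $g$ standard Gaussian and independent of $He$.

Outside an event of probability $Ce^{-\delta^2M/8}$, the three quantities $|\|He\|^2-1|$, $|b_0^THe|$ and $|e^Tg|/\sqrt M$ are at most $\delta$, and the event in (6.2) does not occur. Then

$$\|P\|=1+O(\delta),\qquad T\in\frac{1+O(\delta)}{\sqrt M}\mathcal A+O(\delta)B_2 . \tag{6.3}$$

Take a $\delta$-net of the unit sphere of $V\times\mathbb R$ with at most $(3/\delta)^{|S|+2}$ points. For $c$ small, (6.3) holds on the whole net with probability at least $1-e^{-\delta^2M/16}$. The unit ball lies in $(1-\delta)^{-1}$ times the convex hull of the net. By convexity, the inclusion for $T$ and the upper bound on $\|P\|$ extend to the sphere. The lower bound on $\|P\|$ follows by comparison with the nearest point of the net. Homogeneity gives (ii).

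*Point (iii).* Let $s=\lceil\delta^2M/L\rceil$. For $c$ small, $s\le2\delta^2M/L$, $|S|+2s\le2\delta^2M$ and $\binom N{2s}\le e^{8\delta^2M}$. Apply (6.1) with $t=5\delta\sqrt M$ and take a union bound. With probability at least $1-2e^{-4\delta^2M}$,

$$\|H_{S\cup Q}^TH_{S\cup Q}-I\|_{\rm op}\le C\delta\qquad\text{whenever }|Q|\le2s .$$

We now use the classical block decomposition [11]. Sort the entries of a vector $z$ outside $S$ by decreasing modulus, cut them into blocks of size $s$, and add $z_S$ to the first block. The norms of the blocks sum to at most $\|z\|+\|z_{S^c}\|_1/\sqrt s$. For $w$ vanishing on $S$, this is at most $\|w\|_\sharp$. Hence $\|Hw\|\le2\|w\|_\sharp$, and for every $z$,

$$z^T(H^TH-I)w\le C\delta\|w\|_\sharp\big(\|z\|+\|z_{S^c}\|_1/\sqrt s\big).$$

The last factor is the support function of the compact convex set $B_2+s^{-1/2}B_\infty$. As $\delta/\sqrt s\le\sqrt{L/M}$, this proves (iii).

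For $c$ small, the three failure probabilities sum to at most $e^{-cM}$. □

### 6.2. Proof of Lemma 3.2

We first show that the data look like white noise, by a soft covering argument as in [5]. We then deduce that estimation is impossible, following the principle used in [20].

Add $M'-M$ independent measurements of the same kind, with entries of variance $1/M$. Call the enlarged data $(y',H')$, and let $\phi_{H'}$ be the density of $y'$ given $H'$. It is the average, over the $J^n$ placements $\tilde x$ of the amplitudes, of the noise density at $y'-H'\tilde x$.

Condition on the true positions, on their columns $h_{(1)},\dots,h_{(n)}$ and on the noise, and average over the other columns. For $Q\subset\{1,\dots,n\}$, at most $J^{n-|Q|}$ placements agree with the true one exactly on $Q$. Each of them has conditional mean

$$(2\pi\Psi_Q/M)^{-M'/2}e^{-\chi_Q/2},\qquad \Psi_Q=\Psi_0-\sum_{j\in Q}a_j^2,\qquad \chi_Q=\frac M{\Psi_Q}\Big\|y'-\sum_{j\in Q}a_jh_{(j)}\Big\|^2 .$$

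Since $\Psi_Q\ge\Psi_{|Q|}$, condition (3.1) gives $J^{-|Q|}\Psi_Q^{-M'/2}\le\Psi_0^{-M'/2}$. By Jensen's inequality,

$$\mathbb E\ln\phi_{H'}(y')\le n\ln2-\frac{M'}2\ln\frac{2\pi\Psi_0}M-\frac12\,\mathbb E\min_Q\chi_Q .$$

Each $\chi_Q$ is chi-square with $M'$ degrees of freedom, so $\mathbb Ee^{t(M'-\chi_Q)}\le e^{t^2M'}$ for $t>0$. Therefore $\mathbb E\max_Q(M'-\chi_Q)\le2\sqrt{nM'}$. With $\Xi=n+\sqrt{nM'}$, the conditional differential entropy satisfies

$$\mathcal H(y'\mid H')\ge\frac{M'}2\ln\frac{2\pi e\Psi_0}M-\Xi . \tag{6.4}$$

Let $\bar x=\mathbb E[x\mid y,H]$ and $\Theta=\mathbb E\|\bar x\|^2$, so that $\mathbb E\|x-\bar x\|^2=\|a\|^2-\Theta$. Each of the first $M$ measurements has variance $\Psi_0/M$. Each additional one is predicted from its row and $\bar x$ with mean square error $(\Psi_0-\Theta)/M$. Since Gaussian laws maximize entropy,

$$\mathcal H(y'\mid H')\le\frac M2\ln\frac{2\pi e\Psi_0}M+\frac{M'-M}2\ln\frac{2\pi e(\Psi_0-\Theta)}M .$$

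Comparison with (6.4) gives $\Theta\le2\Xi\Psi_0/(M'-M)$.

Finally, let $v_i=|\hat x_i|/\|\hat x\|$, with $v=0$ if $\hat x=0$. Then

$$\|\hat x-x\|^2\ge\|a\|^2-\Big(\sum_iv_i|x_i|\Big)^2 .$$

Each $x_i$ has only one possible nonzero value, so $\mathbb E[|x_i|\mid y,H]=|\bar x_i|$. Hence $\mathbb E\sum_iv_i|x_i|\le\mathbb E\|\bar x\|\le\sqrt\Theta$. Markov's inequality at level $\sqrt{\gamma\Psi_0}$ concludes. □
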